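# An Exponential Gap Between Exact Equivariance and Equivariance in Expectation for a Class of Smooth Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic symmetrization makes an arbitrary network equivariant, but only in expectation. We show that this concession can save an exponential amount of computation. We consider networks with arbitrary weights and wiring whose neurons apply exp, sin, cos, erf, or a softmax with at most $q$ arguments to polynomials of degree at most $\Delta$ in the inputs and earlier neurons. The class contains tanh and GELU MLPs and softmax transformers, but neither ReLU nor LayerNorm.

Let $n$ be large and $q\Delta\le n^{2-\varepsilon}$. We prove that a network of size $s\ge n$ whose end-to-end function is permutation equivariant on real-weighted $n$-node graphs is bounded by the Weisfeiler–Leman test of dimension $O(\Delta\log s/(\varepsilon\log n))$, provided this dimension is at most $n^{\varepsilon/16}$. No weight sharing, genericity or identifiability is assumed. If also $\Delta\le n^{\varepsilon/32}$, an exactly invariant network needs size $\exp(n^{\varepsilon/32})$ to separate a pair of graphs that probabilistic symmetrization separates without error, using one sample and one neuron. For connected groups such as rotations, exactly invariant networks in the class separate no more than invariant polynomials of degree at most $\Delta$, whatever their size.

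## 1 Introduction

Equivariant architectures have known limits in expressive power. Graph neural networks and their higher-order versions are bounded by the Weisfeiler–Leman (WL) hierarchy [16, 27]. Such limits led Kim et al. [14] to propose probabilistic symmetrization, which takes an unconstrained base function $f_\theta$ and an equivariant distribution $p_\omega$, and forms

$$\phi_{\theta,\omega}(\mathbf x)=\mathbb E_{g\sim p_\omega(\cdot|\mathbf x)}\big[g\cdot f_\theta(g^{-1}\cdot\mathbf x)\big].\tag{1}$$

This function is equivariant, and it is universal when the base model is. However, it is accessed through samples, so the symmetry holds only in expectation.

Is the expectation needed? The known WL bounds use the symmetry of every layer. They leave open that some setting of the weights of an ordinary transformer, with positional encodings and arbitrary patches, breaks the symmetry internally, restores it exactly at the output, and escapes the hierarchy. If so, the limits would reflect only how architectures have been designed.

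We rule this out for a class of smooth networks that includes softmax transformers without ReLU or LayerNorm, under bounds on degree and on the number of tokens. **In this class, exact equivariance of the output already implies a WL bound** (Theorem 1). This gives an unconditional size gap of $\exp(n^{\Omega(1)})$ between exact invariance and probabilistic symmetrization (Theorem 3). For connected groups, the corresponding limit depends on the degree alone (Theorem 2).

The difficulty is that the function does not determine the neurons. For example,

$$\mathrm{softmax}_1(a,b,c)=\mathrm{sigmoid}(a-b)\,\big(1-\mathrm{softmax}_3(a,b,c)\big).$$

A symmetry of the function therefore need not permute neurons or heads. We show that it does preserve a small rational vector space spanned by combinations of pre-activations. An anti-concentration bound for representations of the symmetric group then forces each step of the computation to use a few distinguished nodes together with nodewise features. The WL test can follow such steps.

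## 2 Limits of Exact Equivariance

Sections 2.1 and 2.2 treat permutations and connected groups. Section 2.3 lists base functions to which the results apply. Proofs are collected in Appendix A.1.

**Problem Setup.** A *network of degree $\Delta\ge1$ and arity $q\ge1$* on $\mathcal X=\mathbb R^D$ is a sequence of neurons followed by outputs.

- A *pre-activation* is a real polynomial of degree at most $\Delta$ in the input coordinates and earlier neurons.
- A *neuron* applies $\exp$, $\sin$, $\cos$ or $\mathrm{erf}$ to one pre-activation, or applies $e^{t_1}/\sum_k e^{t_k}$ to at most $q$ pre-activations.
- An *output* is a real polynomial of degree at most $\Delta$ in the input coordinates and neurons.

The *size* is the total number of neurons, distinct pre-activations and outputs. Depth and coefficients are unrestricted, and evaluating the polynomials is free.

A group acting linearly on $\mathcal X$ acts on functions by $(g\cdot u)(\mathbf x)=u(g^{-1}\cdot\mathbf x)$. Invariance and equivariance always refer to the output function on all real inputs. By analyticity, it is enough that they hold on a nonempty open set.

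### 2.1 Symmetric Group $\mathrm S_n$

Let $\mathcal X=\mathbb R^{n\times n\times c}$, with $(g\cdot\mathbf x)_{g(i)g(l)}=\mathbf x_{il}$ and node features on the diagonal. Outputs $f_{\mathbf a}$ are indexed by $\mathbf a\in[n]^r$, where $r=0,1,2$ for graph, node and link prediction. Equivariance means $g\cdot f_{\mathbf a}=f_{g(\mathbf a)}$.

We use the bijective pebble game [12]. For inputs $(\mathbf x,\mathbf x')$, the *winning positions with $K$ pebbles* form the largest set of partial injections $\pi$ on $[n]$, of size at most $K$, such that:

- **(W1)** $\mathbf x_{il}=\mathbf x'_{\pi(i)\pi(l)}$ for all $i,l$ in the domain of $\pi$.
- **(W2)** Every restriction of $\pi$ is winning.
- **(W3)** If $|\pi|<K$, some bijection $\beta$ of $[n]$ extending $\pi$ makes $\pi\cup\{i\mapsto\beta(i)\}$ winning for every $i$.

Write $(\mathbf x,\mathbf a)\equiv_K(\mathbf x',\mathbf a')$ if $\mathbf a\mapsto\mathbf a'$ is winning. For empty tuples, this is indistinguishability by the $(K-1)$-dimensional WL test [6, 12].

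**Theorem 1.** *Fix $\varepsilon\in(0,1]$ and let $n\ge n_0(\varepsilon)$. Let $f$ be an $\mathrm S_n$ equivariant network of size at most $s$, where $s\ge n$, whose degree and arity satisfy $q\Delta\le n^{2-\varepsilon}$. Let $K$ be an integer with*

$$\frac{10^5}{\varepsilon}\cdot\frac{\Delta\log s}{\log n}\le K\le n^{\varepsilon/16}.$$

*Then $(\mathbf x,\mathbf a)\equiv_K(\mathbf x',\mathbf a')$ implies $f_{\mathbf a}(\mathbf x)=f_{\mathbf a'}(\mathbf x')$.*

*Proof.* See Appendix A.1.4. ∎

Thus polynomial size, constant degree and arity $n^{2-\Omega(1)}$ confine a network to a constant level of the hierarchy, at any depth. Conversely, standard constructions simulate the $K$-pebble test on any finite set of inputs with degree one and size $n^{O(K)}$ [2, 16]. For fixed $\Delta$ and $\varepsilon$, the dependence on $s$ is therefore of the right order.

### 2.2 Connected Groups

**Theorem 2.** *Let a connected group $G$ act linearly and continuously on $\mathcal X$. Let $f$ be a $G$ invariant network of degree $\Delta$, of any size and arity. If all $G$ invariant polynomials of degree at most $\Delta$ agree at $\mathbf x$ and $\mathbf x'$, then $f(\mathbf x)=f(\mathbf x')$.*

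*Proof.* See Appendix A.1.5. ∎

### 2.3 Base Functions

Sigmoid and tanh are affine functions of a two-argument softmax. GELU and SiLU multiply their argument by an affine function of a neuron, which raises the degree by one. Attention also raises the degree of the residual stream by one, and its logits have twice the degree of its input. This gives the following bounds.

| Base function | Degree $\Delta$ | Arity $q$ |
|---|---|---|
| tanh or sigmoid MLP, any depth | $1$ | $2$ |
| GELU or SiLU MLP, $L$ hidden layers | $L+1$ | $2$ |
| GELU transformer, $L$ blocks, $N\ge2$ tokens, no normalization | $4L$ | $N$ |
| The same with dynamic tanh [28] before each sublayer, any depth | $2$ | $N$ |

Width, number of heads, linear tokenization and positional encodings are arbitrary. At constant degree, the arity condition of Theorem 1 allows one token per node, or a fixed grid of adjacency patches as in [14].

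### 2.4 Relation to Other Lower Bounds

**Symmetric circuits.** Anderson and Dawar [3] and Dawar and Wilsenach [7] prove WL bounds for circuits on whose gates the group acts. Bhattacharyya [5] applies this framework to neural architectures. Our final induction follows their use of supports and pebble games, but we do not assume an action on gates.

**Identifiability.** Shahverdi et al. [23] deduce layerwise equivariance from end-to-end equivariance when parameters are identifiable. Identifiability is known for pure tanh networks [25], so in that special case these works and [3] offer another route to a WL bound. For deep softmax attention, [23] lists identifiability as open. Ông and Bökman [18] handle all weights for one attention layer with a tokenwise group action. Theorem 1 handles all weights for deep networks that mix attention, products and several activations, under an action that need not respect tokens. Appendix A.2 gives further credits.

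## 3 Separation from Probabilistic Symmetrization

### 3.1 Graph Separation with One Neuron

We use the sampler of [14] with the simplest possible scores. Node $i$ receives the score $\mathbf x_{ii}+\epsilon_i$, with independent $\epsilon_i\sim\mathrm{Unif}[0,1/2]$, and $g$ lists the nodes by increasing score. This distribution is equivariant. Hence Eq. (1) is invariant on all of $\mathbb R^{n\times n}$ for every scalar base function [14, Theorem 1].

**Theorem 3.** *Fix $\varepsilon\in(0,1]$. For infinitely many $n$, there are node-colored graphs $\mathbf x^0,\mathbf x^1\in\mathbb R^{n\times n}$ with the following properties.*

1. *Every $\mathrm S_n$ invariant network with $q\Delta\le n^{2-\varepsilon}$, $\Delta\le n^{\varepsilon/32}$ and $f(\mathbf x^0)\ne f(\mathbf x^1)$ has size greater than $\exp(n^{\varepsilon/32})$.*
2. *There is a base function of degree one with a single cosine neuron such that, on every relabeling of $\mathbf x^b$, every sample in Eq. (1) equals $b$. A one-hidden-layer tanh MLP with $O(n)$ neurons also suffices.*

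*Proof.* See Appendix A.1.6. ∎

The gap does not come from a lack of smoothness in Eq. (1). With Gaussian noise of small variance, the probability of each ordering is real-analytic in $\mathbf x$. The symmetrized function is then real-analytic, and its error on the two graphs can be made arbitrarily small.

### 3.2 Chirality

Let $\mathrm{SO}(d)$ act on point clouds in $\mathbb R^{d\times n}$. Its invariant polynomials are generated by inner products and $d\times d$ determinants [26], so those of degree below $d$ are also reflection invariant. By Theorem 2, every exactly rotation invariant network with $\Delta<d$ is reflection invariant.

In particular, no setting of the weights makes the transformer in the last row of the table both $\mathrm{SO}(3)$ invariant and able to distinguish mirror images. Under probabilistic symmetrization, tanh MLPs of degree one are already universal [14, Theorem 2].

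## 4 Conclusion

For the smooth networks studied here, and within the stated bounds on degree and arity, the WL barrier follows from exact equivariance itself. No alternative scheme of weight sharing avoids it, and neither does training an unconstrained model to exact symmetry. Equivariance in expectation avoids it with one sample. Appendix A.3 describes what remains open.

## A Appendix

### A.1 Proofs

Let $\mathcal N$ be the algebra of functions on $\mathcal X$ computed by networks of any size, degree and arity. Its elements are real-analytic. Put $\bar u=u-u(0)$, and regard $\mathcal N_0=\{\bar u:u\in\mathcal N\}$ as a vector space **over $\mathbb Q$**. We rescale so that $\mathrm{erf}(t)=\int_0^te^{-\xi^2}d\xi$, and write $\mathrm i=\sqrt{-1}$.

#### A.1.1 Algebraic Independence of Activations

We work in the fraction field of the complex-valued real-analytic functions on $\mathcal X$. A *tower* is a sequence $\theta_1,\dots,\theta_m$, with fields $\mathbb K_k=\mathbb C(\mathbf x,\theta_1,\dots,\theta_k)$, in which each term has one of two types.

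- **Type E:** $\theta_k=e^{w_k}$ with $w_k\in\mathbb K_{k-1}\cap(\mathcal N_0+\mathrm i\mathcal N_0)$. The $w_k$ are linearly independent over $\mathbb Q$.
- **Type P:** $\theta_a=\mathrm{erf}(v_a)$ with nonconstant $v_a\in\mathbb K_{a-1}\cap\mathcal N$. The $v_a$ are distinct up to sign, and $v_a(0)^2-v_a^2$ is an integer combination of earlier $w_k$.

**Lemma 1.** *The input coordinates and the terms of a tower are algebraically independent over $\mathbb C$.*

*Proof.* We adapt the method of Ax [4]. Take a counterexample with $m$ minimal, so that $\theta_m$ is algebraic over $\mathbb K_{m-1}$. Let $d$ be the universal derivation into the Kähler differentials $\Omega_{\mathbb K_m/\mathbb C}$. We use two facts from [21].

- **(F1)** Elements are algebraically dependent over $\mathbb C$ if and only if their differentials are linearly dependent.
- **(F2)** If $c_k\in\mathbb C$ are linearly independent over $\mathbb Q$ and $\sum c_k\,dy_k/y_k=dw$, then every $y_k$ is constant.

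Use indices $k$ for type E and $a$ for type P. Put $t_a=e^{-v_a^2}\in\mathbb K_{a-1}$ and

$$\omega_k=\frac{d\theta_k}{\theta_k}-dw_k,\qquad \nu_a=\frac{dt_a}{t_a}+2v_a\,dv_a,\qquad \zeta_a=d\theta_a-t_a\,dv_a-\theta_a\nu_a.$$

The form $\nu_a$ is a nonzero integer combination of earlier $\omega_k$, with the coefficients that express $v_a(0)^2-v_a^2$ in the $w_k$. Direct computation gives

$$d\omega_k=0,\qquad d\zeta_a=\nu_a\wedge\zeta_a.\tag{2}$$

Each coordinate derivative $\partial$ preserves $\mathbb K_m$, and its contraction $\iota_\partial$ kills every $\omega_k$ and $\zeta_a$. By Eq. (2), so does the Lie derivative $L_\partial=d\iota_\partial+\iota_\partial d$.

By triangularity, the coordinate differentials together with the $\omega_k,\zeta_a$ of index below $m$ form a basis. Expand the form $\xi$ of index $m$ in this basis. Applying each $\iota_\partial$ shows that no coordinate differential occurs. Applying each $L_\partial$ then shows that all coefficients are constant. Hence

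$$\xi=\sum_{k<m}c_k\omega_k+\sum_{a<m}c_a\zeta_a,\qquad c_k,c_a\in\mathbb C.\tag{3}$$

*Case $\xi=\omega_m$.* Applying $d$ gives $\sum c_a\nu_a\wedge\zeta_a=0$, so every $c_a$ vanishes. Thus a nontrivial constant combination of the $d\theta_k/\theta_k$ is exact. Write its coefficients in a basis of the free abelian group that they generate. By (F2), some nontrivial monomial $e^{\sum n_kw_k}$ is constant. This contradicts the independence of the $w_k$.

*Case $\xi=\zeta_m$.* Write $v,t,\nu$ for $v_m,t_m,\nu_m$. Applying $d$ to Eq. (3) and substituting for $\zeta_m$ gives

$$\nu\wedge\sum_k c_k\omega_k+\sum_a c_a(\nu-\nu_a)\wedge\zeta_a=0.$$

Therefore $\sum c_k\omega_k=c\nu$ for a constant $c$, and $\nu_a=\nu$ whenever $c_a\ne0$. For these $a$ we have $v_a^2=v^2+e_a$, with distinct nonzero constants $e_a$. Summing over these $a$, set

$$y=\frac{\theta_m-\sum c_a\theta_a+c}{t},\qquad V=v-\sum c_ae^{-e_a}v_a.$$

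Eq. (3) becomes

$$dy-2vy\,dv=dV.\tag{4}$$

Since $dV$ is a multiple of $dv$, so is $dy$. By (F1), $y$ is algebraic over $\mathbb C(v)$. Thus Eq. (4) holds on the compact Riemann surface whose function field is generated by $v$, $y$ and these $v_a$.

Where $v$ is finite, $dV$ is regular. There $y$ has no pole, since the pole of $dy$ could not cancel. At a pole of $v$ of order $e$, the form $dV$ has pole order at most $e+1$. If $y$ did not vanish there, $2vy\,dv$ would have pole order at least $2e+1$, and strictly more than that of $dy$. This is impossible.

So $y$ has no poles and has a zero. Hence $y=0$ and $V$ is constant. But the polynomials $v^2+e_a$ are squarefree and pairwise coprime, so $1$ and their square roots are linearly independent over $\mathbb C(v)$. Constancy of $V$ then forces $v$ to be constant, a contradiction. ∎

#### A.1.2 A Feature Space Determined by the Function

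Let $Z=\mathrm{Hom}_{\mathbb Q}(\mathcal N_0,\mathbb R)$. A point of $Z$ assigns values to all centered pre-activations, subject only to their rational linear relations. An input gives the point $z_{\mathbf x}(u)=u(\mathbf x)$.

For $u\in\mathcal N$, define $[u](z)=u(0)+z(\bar u)$. Let $\mathcal R$ be the complex algebra of functions on $Z$ generated by all

$$e^{[u]},\qquad e^{\mathrm i[u]},\qquad \mathrm{erf}([u]),\qquad \Big(\sum_k e^{[u_k]}\Big)^{-1}.$$

A *lift* of $u$ is a polynomial $\hat u\in\mathcal R[\mathbf x]$ with $u(\mathbf x)=\hat u(\mathbf x,z_{\mathbf x})$.

**Lemma 2.** *Every $u\in\mathcal N$ has exactly one lift.*

*Proof.* For existence, write $u$ as a polynomial in inputs and neurons. Replace each neuron $\gamma(u_1,\dots)$ by $\gamma([u_1],\dots)$.

For uniqueness, say that a tower *covers* $v\in\mathcal N$ if two conditions hold. First, $\bar v$ and $\mathrm i\bar v$ are integer combinations of its $w_k$. Second, $v$ is constant or equals some $\pm v_a$.

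A tower whose field contains $v$ can be modified to cover $v$. For each $w\in\{\bar v,\ \mathrm i\bar v,\ v(0)^2-v^2\}$, append $e^w$ if $w$ is rationally independent of the $w_k$. Otherwise divide all $w_k$ by a suitable integer. Then append $\mathrm{erf}(v)$ if needed. These steps only enlarge the fields and the covered set. The field contains every neuron whose pre-activations are covered. By induction on neurons, every finite subset of $\mathcal N$ is covered by some tower.

Suppose $F\in\mathcal R[\mathbf x]$ lifts zero, and cover all functions occurring in it. Extend $z$ by $z(\mathrm iu)=\mathrm iz(u)$, and put $\hat\theta_k(z)=e^{z(w_k)}$ and $\hat\theta_a=\mathrm{erf}([v_a])$. Then $F=A(\mathbf x,\hat\theta)/B(\hat\theta)$ for polynomials $A,B$, where $B(\hat\theta)$ vanishes nowhere. Substituting $z=z_{\mathbf x}$ gives $A(\mathbf x,\theta)=0$. By Lemma 1, $A=0$, so $F=0$. ∎

For a subspace $W\subseteq\mathcal N_0$, say that $r\in\mathcal R$ *depends only on $W$* if $r(z)$ is determined by $z|_W$. Equivalently, $r$ is invariant under translation by the annihilator $W^\perp$. Since $(W\cap W')^\perp=W^\perp+W'^\perp$, a function that depends only on $W$, and also only on $W'$, depends only on $W\cap W'$.

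For a finite family $\mathcal W$ of finite-dimensional subspaces, call $r$ *$\mathcal W$-decomposable* if it is a sum of elements of $\mathcal R$, each depending only on one member of $\mathcal W$.

**Lemma 3.** *If $r$ is both $\mathcal W$- and $\mathcal W'$-decomposable, then it is decomposable for $\{W\cap W':W\in\mathcal W,\ W'\in\mathcal W'\}$.*

*Proof.* Fix $y\in Z$. For every $r\in\mathcal R$ and $N>0$, there is a finite expansion

$$r(z+ty)=\sum_{\lambda\in\mathbb C}e^{\lambda t}r_\lambda(z)+O_z(e^{-Nt})\quad(t\to+\infty),\qquad r_\lambda\in\mathcal R.$$

This is immediate for exponentials. An erf generator is either constant in $t$, or approaches $\pm\sqrt\pi/2$ faster than any exponential. For a reciprocal, factor out the sum of the fastest-growing terms and use a geometric series. Sums and products preserve such expansions.

A finite exponential sum with all $\operatorname{Re}\lambda\ge0$ tends to zero only if it is zero. Hence $M_yr=r_0$ is a well-defined linear operator. It commutes with translations, its values are invariant in direction $y$, and it fixes functions that are invariant in that direction.

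Let $V$ be the sum of all members of both families. For $W\in\mathcal W$, choose $y_1,\dots,y_k$ spanning $W^\perp$ modulo $V^\perp$, and put $M_W=M_{y_1}\cdots M_{y_k}$. On functions depending only on $V$, this operator has three properties:

- Its values depend only on $W$.
- It fixes functions depending only on $W$.
- It preserves dependence only on any given subspace.

List $\mathcal W$ as $W_1,\dots,W_S$, and put $N_t=(1-M_{W_t})\cdots(1-M_{W_1})$, with $N_0=1$. The summand of $r$ belonging to $W_t$ is killed at step $t$. So $N_Sr=0$, and

$$r=\sum_{t=1}^S M_{W_t}N_{t-1}r.$$

Substitute the $\mathcal W'$-decomposition on the right. Each resulting term depends only on some $W_t\cap W'$. ∎

**Lemma 4.** *Let $G$ act linearly on $\mathcal X$ and permute the output functions of a network of degree $\Delta$, arity $q$ and size at most $s$, where $s\ge2$. There are $G$ stable rational subspaces*

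$$0=U_{-1}\subseteq U_0\subseteq\dots\subseteq U_L\subseteq\mathcal N_0$$

*such that $\dim U_L\le s$ and $U_L$ contains the centered outputs. Moreover, for $\ell\ge0$ and $u\in U_\ell$:*

1. *The lift $\hat u$ has degree at most $\Delta$ in $\mathbf x$.*
2. *Its coefficients are all decomposable for one family of at most $s^{2\Delta}$ subspaces of $U_{\ell-1}$, each of dimension at most $q\Delta$.*
3. *The lift of $g\cdot u$ is $\hat u(g^{-1}\cdot\mathbf x,g^{-1}\cdot z)$, where $(g\cdot z)(v)=z(g^{-1}\cdot v)$.*

*Proof.* The action preserves $\mathcal R$ and satisfies $g\cdot z_{\mathbf x}=z_{g\cdot\mathbf x}$. So Lemma 2 gives item 3 for every $u\in\mathcal N$.

Let $E(u)$ be the smallest subspace on which all coefficients of $\hat u$ depend. Then $E(g\cdot u)=gE(u)$. Let $U$ be the smallest subspace that contains the centered outputs and contains $E(u)$ whenever it contains $u$. By minimality, $U$ is $G$ stable.

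Let $V$ be the rational span of the centered pre-activations and outputs. Every $u\in V$ is a polynomial of degree at most $\Delta$ in inputs and neurons. The construction of its lift shows that $E(u)\subseteq V$. Hence $U\subseteq V$, which gives the dimension bound and item 1.

Let $\mathcal N^{(-1)}=0$, and let $\mathcal N^{(0)}$ be the polynomials. For $\ell\ge1$, let $\mathcal N^{(\ell)}$ be the algebra generated by $\mathcal N^{(\ell-1)}$ and the activations of its elements. These spaces are $G$ stable. Put $U_\ell=U\cap\mathcal N^{(\ell)}$. Then $U_L=U$ for some $L$, and $E(u)\subseteq U_{\ell-1}$ for $u\in U_\ell$.

Each coefficient of $\hat u$ is a linear combination of products of at most $\Delta$ lifted neurons. There are at most $(s+1)^\Delta\le s^{2\Delta}$ such products, and each depends only on a space of dimension at most $q\Delta$. Lemma 3 with $\mathcal W'=\{U_{\ell-1}\}$ gives item 2. ∎

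#### A.1.3 Representations of the Symmetric Group

Write $\mathrm A_n=\mathrm{Alt}([n])$. A vector is *supported on* $A\subseteq[n]$ if $\mathrm{Alt}([n]\setminus A)$ fixes it. For a representation $U$, let $U[C]$ be the span of all vectors supported on $C\cup\{i\}$, as $i$ ranges over $[n]\setminus C$. These are the nodewise features once the nodes of $C$ are distinguished.

The next lemma collects standard facts [20, 22] in the form we need.

**Lemma 5.** *Let $n$ be large, let $1\le j\le n^{1/4}$, and let $U$ be a rational representation of $\mathrm S_n$ with $\dim U<n^{j/4}$. Let $|A|,|C|\le n/2$.*

1. *As a representation of $\mathrm A_n$, $U$ is a direct summand of a sum of copies of $\mathbb Q^{[n]^j}$.*
2. *A vector of $U$ supported on $A$ is a sum of vectors of $U$ supported on subsets of $A$ of size at most $j$.*
3. *If $v\in U$ satisfies $(1-\sigma)(1-\tau)v=0$ for all disjoint 3-cycles $\sigma,\tau$ avoiding $C$, then $v\in U[C]$.*

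*Proof.* Specht modules with transposed diagrams agree on $\mathrm A_n$. We may therefore replace each constituent by a module $S^\lambda$ with $\lambda_1\ge a:=\lceil\sqrt n\rceil$, without changing the $\mathrm A_n$ action.

Suppose $\lambda$ has at least $j$ boxes below its first row. It then contains a diagram with first row of length $a$ and exactly $j$ other boxes. Put $1,\dots,j$ at the start of the first row, and choose any $j$ of the remaining $a$ numbers for the lower boxes. Each choice extends to a standard tableau. So $\dim S^\lambda\ge\binom aj\ge n^{j/4}$, a contradiction. Thus $\lambda_1>n-j$, and Young's rule gives item 1.

For item 2, by projection it suffices to treat the indicator of an orbit of $\mathrm{Alt}([n]\setminus A)$ on $j$-tuples $\mathbf t$. This is an equality-pattern indicator times one factor for each position $p$. That factor is either $\mathbf 1[t_p=i]$ for some $i\in A$, or $1-\sum_{i\in A}\mathbf 1[t_p=i]$. After expansion, each term mentions at most $j$ elements of $A$.

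The vectors in item 3 form a representation of $\mathrm{Sym}([n]\setminus C)$. By branching, each constituent has first row of length at least four. If it had two or more lower boxes, its diagram would contain $(4,2)$ or $(4,1,1)$. By the Littlewood–Richardson rule, its restriction to $\mathrm S_3\times\mathrm S_3$ would then contain $S^{(2,1)}\otimes S^{(2,1)}$, on which $(1-\sigma)(1-\tau)$ is invertible. So only trivial and standard constituents occur. Both are spanned by vectors fixed by point stabilizers. ∎

The following anti-concentration bound is what allows softmax gates of large arity.

**Lemma 6.** *Fix $\varepsilon\in(0,1]$, put $\eta=\varepsilon/16$, and let $n\ge n_0(\varepsilon)$. Let $j\le n^\eta$ and $k\le n^\eta/4$ be positive integers. Let $T$ be a finite sum of copies of $\mathbb Q^{[n]^j}$. Suppose subspaces $F,W\subseteq T$ satisfy*

$$\dim W\le n^{2-\varepsilon},\qquad \Pr_{g\in\mathrm A_n}[gF\subseteq W]\ge\delta_0:=n^{-\eta k/8}.$$

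*Then there is a set $C$ with $|C|<60k$ such that $(1-\sigma)(1-\tau)F=0$ for all disjoint 3-cycles $\sigma,\tau$ avoiding $C$.*

*Proof.* Choose a maximal family of pairs of 3-cycles $(\sigma_i,\tau_i)$, with all cycles disjoint and $(1-\sigma_i)(1-\tau_i)F\ne0$. If there are fewer than $10k$ pairs, their points form the required $C$. Otherwise keep $10k$ pairs. Since $\mathbb Q$ is infinite, one vector $v\in F$ satisfies

$$(1-\sigma_i)(1-\tau_i)v\ne0\quad\text{for all }i.\tag{5}$$

We derive a contradiction. Put $b=\lceil n^{2\eta}\rceil$, so that $60k\le b$ for large $n$.

*Step 1: a sparse graph.* Choose a set $I$ of $\dim W$ coordinates such that restriction to $I$ is injective on $W$. Each coordinate is labeled by a $j$-tuple. Join two distinct nodes if they occur together in the tuple of a coordinate in $I$. The degrees of this graph sum to at most $j^2\dim W\le n^{2-14\eta}$. Call a node *heavy* if its degree exceeds $n^{1-8\eta}$. There are at most $n^{1-6\eta}$ heavy nodes.

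Draw at most $3b$ nodes uniformly without replacement. Call a draw *bad* if it is heavy or adjacent to an earlier non-heavy draw. Given the past, a draw is bad with probability at most

$$\frac{n^{1-6\eta}+3b\,n^{1-8\eta}}{n/2}\le p:=14n^{-6\eta}.$$

The draws that are not bad form an independent set.

*Step 2: two blocks with independent image.* For uniform $g\in\mathrm A_n$, expose the images of the $60k$ points, pair by pair. Given the past, a pair contains a bad draw with probability at most $6p\le n^{-5\eta}$. So at least $5k$ pairs contain a bad draw with probability at most $2^{10k}n^{-25\eta k}\le\delta_0/2$.

Independently choose a uniform set $J$ of $5k$ pairs. Let $P$ contain the points of $\sigma_i$, and $P'$ those of $\tau_i$, for $i\in J$. Complete $P$ and $P'$ to disjoint sets of size $b$, using uniform fresh points outside the original $60k$.

If fewer than $5k$ pairs contain a bad draw, $J$ avoids them with probability at least $2^{-10k}$. With conditional probability at least $1-2bp\ge1/2$, no fresh point has a bad image. Averaging shows that, for some fixed $J,P,P'$, the set

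$$B=\{g\in\mathrm A_n:\ gv\in W\text{ and }g(P\cup P')\text{ is independent}\}$$

has density at least $\delta:=2^{-10k-2}\delta_0$.

*Step 3: mixed differences often vanish.* The set $B$ has density at least $\delta$ in some coset $g(\mathrm{Alt}(P)\times\mathrm{Alt}(P'))$. Choose $\alpha,\alpha'\in\mathrm{Alt}(P)$ and $\beta,\beta'\in\mathrm{Alt}(P')$ independently and uniformly. By Cauchy–Schwarz applied twice, all four of $g\alpha\beta$, $g\alpha'\beta$, $g\alpha\beta'$, $g\alpha'\beta'$ lie in $B$ with probability at least $\delta^4$.

In that event, $g(\alpha-\alpha')(\beta-\beta')v$ lies in $W$. Its nonzero coordinates have tuples meeting both $gP$ and $gP'$. No coordinate in $I$ has this property, because $g(P\cup P')$ is independent. So the vector is zero, and

$$\Pr\big[(\alpha-\alpha')(\beta-\beta')v=0\big]\ge\delta^4=2^{-40k-8}n^{-\eta k/2}.\tag{6}$$

*Step 4: mixed differences rarely vanish.* We use the following consequence of [8, Theorem 5.2A]. For large $b$ and $1\le r\le b/4$, a subgroup of $\mathrm A_b$ of index less than $\binom br$ contains the alternating group on the complement of some set of fewer than $r$ points.

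For $Q\subseteq P$ of size $k$, let $T_Q$ be the space fixed by $\mathrm{Alt}(P\setminus Q)$. It is stable under $\mathrm{Alt}(P')$. We claim that the $\mathrm{Alt}(P')$-orbit of $v$ in $T/T_Q$ has size at least $\binom b{4k}$. Otherwise its stabilizer contains $\mathrm{Alt}(P'\setminus Q')$ with $|Q'|<4k$. Some pair $i\in J$ avoids $Q\cup Q'$. Then $(1-\tau_i)v$ lies in $T_Q$ and is fixed by $\sigma_i$, contrary to Eq. (5).

Since $\binom b{4k}\ge n^{4\eta k}$, the vector $w=(\beta-\beta')v$ lies in some $T_Q$ with probability at most $b^kn^{-4\eta k}\le n^{-\eta k}$. If it lies in none, its $\mathrm{Alt}(P)$-orbit has size at least $\binom bk\ge n^{\eta k}$. Then $\alpha w=\alpha'w$ has probability at most $n^{-\eta k}$.

The probability in Eq. (6) is therefore at most $2n^{-\eta k}$. This contradicts Eq. (6) once $n^{\eta/2}>2^{49}$. ∎

#### A.1.4 Proof of Theorem 1 (Section 2.1)

*Proof.* Set

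$$\eta=\varepsilon/16,\qquad \lambda=\Delta\log_ns,\qquad j=\lfloor4\log_ns\rfloor+1,\qquad k=\lceil56\lambda/\eta\rceil.$$

Then $s<n^{j/4}$, $j\le5\lambda$, and $60k+j+2\Delta\le K-4$. Since $K\le n^\eta$, the numerical hypotheses of Lemmas 5 and 6 hold.

Winning positions are closed under inversion and composition. If $\pi$ is winning for $(\mathbf x,\mathbf x')$, then $g'\pi g^{-1}$ is winning for $(g\cdot\mathbf x,g'\cdot\mathbf x')$. Write $\mathbf x\sim_A\mathbf x'$ if $\mathrm{id}_A$ is winning.

*Step 1: removing an easy case.* Call $\mathbf x$ *flexible* if, for every $C$ with $|C|\le K-4$, there are distinct $i,i'\notin C$ such that $\mathrm{id}_C\cup\{i\mapsto i'\}$ is winning for $(\mathbf x,\mathbf x)$. Relabeling preserves this property.

Suppose some $C$ witnesses that $\mathbf x$ is not flexible. Extend $\mathbf a\mapsto\mathbf a'$ to a winning position $\pi$ of size at most $K-2$ whose domain contains $C$. Let $\beta$ be given by (W3) for $\pi$. For each $i$, let $\beta_i$ be given by (W3) for $\pi\cup\{i\mapsto\beta(i)\}$.

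By restriction, inversion and composition, $\mathrm{id}_C\cup\{l\mapsto\beta^{-1}\beta_i(l)\}$ is winning for $(\mathbf x,\mathbf x)$ for every $l$. Hence $\beta_i=\beta$. By (W1), $\beta$ is then an isomorphism taking $(\mathbf x,\mathbf a)$ to $(\mathbf x',\mathbf a')$, and equivariance gives the conclusion.

It remains to treat flexible inputs. Take the spaces $U_\ell$ of Lemma 4. We prove the following by induction on $\ell$.

> **Claim.** If $\mathbf x$ is flexible, $\mathbf x\sim_A\mathbf x'$, and $u\in U_\ell$ is supported on $A$, then $u(\mathbf x)=u(\mathbf x')$.

The theorem follows by relabeling $\mathbf x'$ so that $\mathbf a'=\mathbf a$ and taking $u=\bar f_{\mathbf a}$.

The claim is trivial for $\ell=-1$. For the inductive step, Lemma 5(2) and (W2) let us assume $|A|\le j$. Put $H=\mathrm{Alt}([n]\setminus A)$ and $U=U_{\ell-1}$.

*Step 2: decomposing $u$.* Let $\mathcal W$ be the family from Lemma 4(2). The group $H$ fixes $\hat u$ and permutes the monomials in $\mathbf x$. So each coefficient of $\hat u$ is $h\mathcal W$-decomposable for every $h\in H$. Repeated use of Lemma 3 writes each coefficient as a finite sum of functions, each depending only on a space

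$$F=\bigcap_{h\in H}hW_h,\qquad W_h\in\mathcal W.$$

For such an $F$, we have $h^{-1}F\subseteq W_h$ for every $h\in H$. The index of $H$ in $\mathrm A_n$ is at most $n^j$. Hence some $W\in\mathcal W$ satisfies

$$\Pr_{g\in\mathrm A_n}[gF\subseteq W]\ge n^{-j}s^{-2\Delta}\ge n^{-7\lambda}\ge n^{-\eta k/8}.$$

Lemmas 5(1), 6 and 5(3) give $F\subseteq U[C]$ for some $C$ with $|C|<60k$.

Enlarge $C$ to contain $A$ and the at most $2\Delta$ nodes of the accompanying monomial. We conclude that $u$ is a finite sum of functions, each determined by

$$\mathrm{view}_C(\mathbf y)=\big(\mathbf y|_{C\times C},\ z_{\mathbf y}|_{U[C]}\big)$$

for some $C\supseteq A$ with $|C|\le K-4$.

Since $u$ is $H$ invariant, $u(\mathbf x)=\mathbb E_{h\in H}\,u(h\cdot\mathbf x)$. It therefore suffices to show, for each such $C$, that $\mathrm{view}_C(h\cdot\mathbf x)$ and $\mathrm{view}_C(h\cdot\mathbf x')$ have the same distribution.

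*Step 3: matching the views.* Put $H_C=\mathrm{Alt}([n]\setminus C)$, and list $C\setminus A$ as a tuple $\mathbf c$. The cosets $H_Ch$ in $H$ correspond bijectively to the injective tuples $\mathbf b=h^{-1}(\mathbf c)$ outside $A$. Iterating (W3) gives a bijection $\mathbf b\mapsto\mathbf b'$ of these tuples such that $\mathrm{id}_A\cup\{\mathbf b\mapsto\mathbf b'\}$ is always winning.

Take $h,h'$ in matched cosets, and put $\mathbf y=h\cdot\mathbf x$ and $\mathbf y'=h'\cdot\mathbf x'$. Then $\mathbf y\sim_C\mathbf y'$. By (W3), there is a permutation $\beta$ fixing $C$ pointwise such that $\mathrm{id}_C\cup\{i\mapsto\beta(i)\}$ is winning for every $i$.

We may take $\beta$ even. Indeed, $\mathbf y$ is flexible, and precomposing $\beta$ with the transposition of the two nodes supplied by flexibility preserves this property. Thus $\beta\in H_C$, and

$$\mathbf y\sim_{C\cup\{i\}}\beta^{-1}\cdot\mathbf y'\qquad\text{for all }i\notin C.$$

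The induction hypothesis and (W1) give $\mathrm{view}_C(\mathbf y)=\mathrm{view}_C(\beta^{-1}\cdot\mathbf y')$. The group $H_C$ preserves $U[C]$ and fixes $C$ pointwise. Therefore

$$\mathrm{view}_C(\kappa\cdot\mathbf y)=\mathrm{view}_C(\kappa\beta^{-1}\cdot\mathbf y')\qquad\text{for all }\kappa\in H_C.$$

Matched cosets thus give the same multiset of views. Summing over cosets proves the claim. ∎

#### A.1.5 Proof of Theorem 2 (Section 2.2)

*Proof.* Take the spaces of Lemma 4. The space $U_L$ is finite-dimensional over $\mathbb Q$, so it is countable. For $u\in U_L$ and $\mathbf y\in\mathcal X$, the continuous function $g\mapsto(g\cdot u)(\mathbf y)$ has countable range. As $G$ is connected, this function is constant. Hence $G$ fixes $U_L$ pointwise, and $z$ and $g\cdot z$ agree on $U_L$ for every $z\in Z$.

By Lemma 4, $\hat u(\cdot,z)$ is then an invariant polynomial of degree at most $\Delta$, for every $u\in U_L$ and every $z$. Suppose inductively that $z_{\mathbf x}$ and $z_{\mathbf x'}$ agree on $U_{\ell-1}$. For $u\in U_\ell$,

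$$u(\mathbf x)=\hat u(\mathbf x,z_{\mathbf x})=\hat u(\mathbf x',z_{\mathbf x})=\hat u(\mathbf x',z_{\mathbf x'})=u(\mathbf x').$$

So they agree on $U_L$, which contains $\bar f$. ∎

#### A.1.6 Proof of Theorem 3 (Section 3.1)

*Proof.* We use the graphs of Cai, Fürer and Immerman [6], built on a 3-regular expander with $m$ vertices. Replace each vertex $v$ by ten nodes:

- four middle nodes $(v,S)$, one for each even subset $S$ of the edges at $v$;
- a pair $(v,e,0),(v,e,1)$ for each edge $e$ at $v$.

Join $(v,S)$ to $(v,e,\mathbf 1[e\in S])$. For $e=uv$, join $(u,e,t)$ to $(v,e,t+b_e \bmod 2)$. Give each set of four middle nodes and each pair its own integer color, stored on the diagonal.

In $\mathbf x^0$ all $b_e$ vanish, and in $\mathbf x^1$ exactly one equals $1$. Here $n=10m$. By [6], there is a constant $c>0$ such that $\mathbf x^0\equiv_K\mathbf x^1$ for all $K\le cn$.

*Lower bound.* Apply Theorem 1 with $K=\lfloor n^{\varepsilon/16}\rfloor$ and $s=n^{\varepsilon K/(10^5\Delta)}$. Since $\Delta\le n^{\varepsilon/32}$, we have $s\ge\exp(n^{\varepsilon/32})\ge n$ for large $n$. No invariant network of size at most $s$ with the given degree and arity separates the pair.

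*Upper bound.* The sampler places each color class in a fixed block of positions, in some order within the block. Define a linear function $\Lambda$ of the reordered matrix by adding the following entries:

- for each incidence $(v,e)$, the entry between the first middle node of $v$ and the second node of the pair $(v,e)$;
- for each edge $e=uv$, with a fixed orientation, the entry between the first node of $(u,e)$ and the second node of $(v,e)$.

Let $(v,S_v)$ be the first middle node of $v$, and let $(v,e,t_{v,e})$ be the first node of its pair. Modulo two, the two kinds of entries are

$$\mathbf 1[e\in S_v]+t_{v,e}\qquad\text{and}\qquad t_{u,e}+t_{v,e}+b_e.$$

Each $t_{v,e}$ occurs twice, and each $|S_v|$ is even. Hence $\Lambda\equiv\sum_eb_e\pmod2$. The base function $f_\theta=(1-\cos\pi\Lambda)/2$ therefore returns $b$ on every sample.

Finally, $\Lambda$ takes $O(n)$ values on these samples. Any values at $r$ distinct points can be interpolated by $r$ tanh neurons [19, Theorem 5.1], which gives the tanh version. ∎

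### A.2 Extended Related Work (Continued from Section 2.4)

**Exact and approximate symmetry.** Tahmasebi and Weber [24] prove an exponential gap in the number of group elements needed for exact and approximate averaging. Dym et al. [10] prove obstructions for continuous frames and canonicalizations. These results concern particular procedures for enforcing symmetry. Theorem 3 bounds every invariant network in its class, however it was obtained. Dwivedi et al. [9] compare symmetric and general arithmetic circuits for certain invariant polynomials under complexity assumptions.

**Randomness and WL.** It is known that randomization can overcome WL limits [1, 11]. The upper bound in Theorem 3 is a simple instance of this, based on the parity invariant of [6]. The lower bound is the new part.

**Proof techniques.** Lemma 2 is in the spirit of normal forms for exponential terms [13]. The telescoping in Lemma 3 comes from the theory of periodic decompositions [15]. Selecting coordinates that determine a subspace, as in Lemma 6, is an idea used by Odlyzko [17]. The observation that connectedness freezes discrete structure, used for Theorem 2, appears for attention heads in [18].

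### A.3 Limitations (Continued from Section 4)

**(1)** The results do not cover ReLU, max pooling, sorting, softplus or LayerNorm. In particular, they do not apply verbatim to the experimental models of [14], which use ReLU or LayerNorm.

**(2)** Equivariance must be exact on real inputs. We give no lower bound for networks that are approximately equivariant, or equivariant only on discrete graphs.

**(3)** Theorem 1 leaves open global attention over all $n^2$ node pairs. Its constants are large, and the result is asymptotic.

**(4)** Some restriction on degree is necessary, since invariant polynomials separate orbits. Suppose multiplications were charged for and the degree were unrestricted. A superpolynomial bound as in Theorem 3 would then imply $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb R$, because the polynomial counting color-preserving copies of $\mathbf x^0$ lies in VNP and separates the pair.
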